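# THE MAXIMUM k-COLORABLE SUBGRAPH PROBLEM FOR CHORDAL GRAPHS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Yannakakis and Gavril showed that, for fixed $k$, maximum weight and connected maximum weight $k$-colorable induced subgraphs of a chordal graph can be found in polynomial time. We derive both statements from one identity along a perfect elimination ordering, with no tree representation. For fixed $k$, the algorithms take $O(n^{k+1})$ arithmetic steps on a chordal graph with $n$ nodes. We also give a short form of their proof of NP-completeness when $k$ is part of the input.

*Keywords:* Chordal graph, $k$-colorable, perfect elimination ordering

## 1. Introduction

Throughout, $G(V,E)$ is a finite simple graph with $n\ge 1$ nodes. A set of nodes is *complete* if its members are pairwise adjacent, and *independent* if they are pairwise nonadjacent. We call a set $U\subseteq V$ *$k$-colorable*, or *connected*, when the subgraph it induces has that property; connected sets are nonempty. We write $U+v$ for $U\cup\{v\}$. The graph is *chordal* if it has no induced cycle of length four or more.

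Let $k$ be a positive integer. Let each node $v$ have an integer weight $w(v)$, of either sign, and put $w(U)=\sum_{v\in U}w(v)$. (Rational weights can be scaled to integers.) The *maximum weight $k$-colorable subgraph problem* asks for a $k$-colorable set $U$ maximizing $w(U)$. In the *connected* problem, $U$ must also be connected.

Yannakakis and Gavril [17] proved that both problems are polynomial on chordal graphs for every fixed $k$. They arrange the maximal cliques in a tree and use perfection to express colorability in terms of cliques. They then show how solutions split over the subtrees below a clique, and how compatible solutions on these subtrees can be glued together, with a correction for the overlaps.

The later proofs known to us for general $k$ come from results on larger classes of graphs, and also use tree decompositions. Fomin and Golovach [7] verify separate recurrences for introduce, forget and join nodes, while the theorems of [8] and [14] involve monadic second order logic. For induced trees in chordal graphs there is a dynamic program on a tree decomposition by Baste [1], and a linear programming formulation, proved by deleting simplicial nodes, by Dupont-Bouillard [6]. For $k=1$, Frank [9] needs only two passes over an elimination ordering: one adjusts the weights, and the other selects nodes greedily.

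In this note we show that two such passes suffice for every fixed $k$, with or without connectivity. The only fact about chordal graphs that the proof uses is that a perfect elimination ordering can be found, which is also the first step in building the tree of [17]. We need neither the tree nor perfection, and we never combine two partial solutions. Correctness comes down to the identity (3) below.

The technique is an old one. Removing a variable by adding the positive part of its marginal value to the objective is the basic algorithm of pseudo-Boolean programming [12] (see also [3,4]), a form of nonserial dynamic programming [2]. Its efficiency on chordal graphs with small cliques is well known [15]. Our contribution is the observation that it proves the whole theorem of Yannakakis and Gavril directly, whatever the size of the cliques. The reason is that both constraints only restrict how many later neighbors of a chosen node are chosen.

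Section 3 treats the case in which $k$ is part of the input. The reduction there is that of [17], in a form which also covers the connected problem. We do not discuss the separate results of [17] on interval graphs.

## 2. Chordal graphs

For an ordering $v_1,\dots,v_n$ of the nodes, let $V_i=\{v_i,\dots,v_n\}$ and $V_{n+1}=\emptyset$, and let $N_i$ be the set of neighbors of $v_i$ in $V_{i+1}$. Every chordal graph has a *perfect elimination ordering*, that is, an ordering in which every $N_i$ is complete [10], and one can be found in linear time [16]. We fix such an ordering. We begin with two elementary facts, the first of which is standard (see, e.g., [5]).

**Theorem 2.1.** *Let $U\subseteq V_{i+1}$ and $S=U\cap N_i$.*

(a) *$U+v_i$ is $k$-colorable if and only if $U$ is $k$-colorable and $|S|<k$.*

(b) *For $U\ne\emptyset$, the set $U+v_i$ is connected if and only if $U$ is connected and $|S|>0$.*

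**Proof.** (a) Since $S$ is complete, a $k$-coloring of $U$ uses exactly $|S|$ colors on $S$. It therefore extends to $v_i$ exactly when $|S|<k$.

(b) Sufficiency is clear. If $U+v_i$ is connected, then $v_i$ has a neighbor in $U$. Moreover, a path through $v_i$ between two nodes of $U$ can skip $v_i$, since $S$ is complete. □

We first treat the problem without connectivity. Call a set $S$ *admissible* if $|S|<k$. We shall remove the nodes in order, replacing each $v_i$ by a term $g_i$ that records the gain available from it. For $i=1,2,\dots$ in turn, define

$$f_i(U)=w(U)+\sum_{j<i}g_j(U\cap N_j)\qquad(U\subseteq V_i)\tag{1}$$

and, for $S\subseteq N_i$,

$$g_i(S)=\begin{cases}\max\{0,\ f_i(S+v_i)-f_i(S)\}&\text{if $S$ is admissible,}\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

The process starts with $f_1=w$ and ends with $f_{n+1}$.

Let $U\subseteq V_{i+1}$ and $S=U\cap N_i$. Then

$$f_i(U+v_i)-f_i(U)=f_i(S+v_i)-f_i(S).\tag{3}$$

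To see this, take the terms of (1) one at a time. The term $w$ contributes $w(v_i)$ to each side. A term $g_j$ with $v_i\notin N_j$ contributes zero to each side. If $v_i\in N_j$, then all other nodes of $N_j$ are neighbors of $v_i$, so $U\cap N_j=S\cap N_j$, and again $g_j$ contributes equally to the two sides.

Since $f_{i+1}(U)=f_i(U)+g_i(S)$, equations (2) and (3) give

$$f_{i+1}(U)=\begin{cases}\max\{f_i(U),\ f_i(U+v_i)\}&\text{if $U\cap N_i$ is admissible,}\\ f_i(U)&\text{otherwise.}\end{cases}\tag{4}$$

Let $U$ range over the $k$-colorable subsets of $V_{i+1}$. By Theorem 2.1(a), the arguments of $f_i$ in (4) then range over exactly the $k$-colorable subsets of $V_i$. Hence a maximizer $U$ of $f_{i+1}$ on the first family becomes a maximizer of $f_i$ on the second by the rule

$$\text{add $v_i$ to $U$ if and only if } g_i(U\cap N_i)>0.\tag{5}$$

Start with $U=\emptyset$ and apply (5) for $i=n,\dots,1$. The result is a $k$-colorable subset of $V$ maximizing $f_1=w$.

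For the connected problem, call $S$ admissible if $0<|S|<k$. Equation (4) still holds, since its proof did not use the meaning of "admissible". Let $U$ range over the connected $k$-colorable subsets of $V_{i+1}$. By Theorem 2.1, the arguments of $f_i$ in (4) range over exactly the connected $k$-colorable subsets of $V_i$ other than $\{v_i\}$. Thus each step has just one more candidate. Start with $U=\{v_n\}$; for $i=n-1,\dots,1$, apply (5) and then replace $U$ by $\{v_i\}$ if $f_i(\{v_i\})>f_i(U)$. The result is a connected $k$-colorable set of maximum weight.

It remains to count the steps for fixed $k$. We store each $g_i$ only on the $O(n^{k-1})$ admissible subsets of $N_i$. With an adjacency matrix, each of these $O(n^k)$ entries is computed from earlier ones in $O(n)$ steps by (1) and (2). The backward pass takes $O(n^2)$ steps. By (4) and induction, every value of $f_i$ is the weight of a subset of $V$, so all numbers have polynomial length. We have proved the theorem of Yannakakis and Gavril in the following form.

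**Theorem 2.2.** *Fix $k\ge1$. In a chordal graph with $n$ nodes and integer node weights, a $k$-colorable set of maximum weight and a connected $k$-colorable set of maximum weight can each be found in polynomial time, using $O(n^{k+1})$ arithmetic steps.*

For $k=1$ without connectivity, (2) reads $g_i(\emptyset)=\max\{0,\ w(v_i)-\sum_{j:\,v_i\in N_j}g_j(\emptyset)\}$, and we recover Frank's algorithm [9]. For $k=2$, note that a shortest cycle in an induced subgraph of a chordal graph is a triangle. The 2-colorable sets are therefore those that induce forests, and as in [17] we obtain the following.

**Corollary 2.3.** *In a chordal graph with integer node weights, an induced forest and an induced tree of maximum weight can each be found in $O(n^3)$ arithmetic steps.*

## 3. Split graphs

A graph is *split* if its node set is the disjoint union of a complete set and an independent set. Such a graph is chordal, and so is its complement [11]. Yannakakis and Gavril reduce Set Covering to the problem of covering many nodes of a split graph by $k$ cliques. We specialize their construction to Vertex Cover and pass to the complement, where connectivity comes at no cost.

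**Theorem 3.1.** *Given a split graph and integers $k$ and $t$, it is NP-complete to decide whether there is a $k$-colorable set of at least $t$ nodes. The same holds for connected $k$-colorable sets. Hence, with $k$ part of the input, both problems are NP-complete on chordal graphs and on their complements.*

**Proof.** A set together with a coloring is a certificate, so both problems are in NP. Vertex Cover asks whether a graph $H(X,F)$ has a set of at most $k$ nodes meeting every edge, and is NP-complete [13]. We may assume $3\le k\le|X|$, as the other cases are polynomial, and we may then ask for exactly $k$ nodes.

Form a split graph on $X\cup F$ with $X$ complete and $F$ independent, joining each $e\in F$ to all nodes of $X$ except its two ends. Put $t=k+|F|$.

A $k$-colorable set has at most $k$ nodes in $X$. If it has at least $t$ nodes, it is therefore of the form $C\cup F$ with $C\subseteq X$ and $|C|=k$. In a set of this form, $C$ requires all $k$ colors, so a color is available for $e\in F$ exactly when $C$ contains an end of $e$. Thus $C\cup F$ is $k$-colorable if and only if $C$ is a vertex cover of $H$. Finally, $C\cup F$ is always connected, because $C$ is complete and $k\ge3$ gives every $e\in F$ a neighbor in $C$. □
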